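# Decentralized Sparse Linear Regression without Inner Gossip Loops: Tight Memory–Rate Tradeoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maros, Scutari, Sun and Cheng proved that gradient tracking solves the constrained LASSO over $m$ agents, up to statistical precision, at the centralized linear rate. On sparse networks, their result requires an inner loop of at least order $\log m$ gossip rounds per iteration. We determine what other gradient corrections can achieve without this loop.

We consider time-invariant methods that store $k$ vectors per agent and gossip a bounded number of times per iteration. Let $h\le m$ be the ratio of local to global restricted smoothness. On every bounded-degree network, such a method needs $\Omega(h^{1/(k-1)})$ iterations per constant-factor reduction of the error. A new method with one exchange per iteration attains this exponent on expanders, globally and up to statistical precision.

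The barrier persists, for the local rate, under i.i.d. Gaussian designs with boundedly many samples per agent. The optimal exponent then depends on the topology. The best time constant is $m^{1/(k-1)+o(1)}$ on Erdős–Rényi networks of logarithmic degree. It is $m^{1/(2k-2)+o(1)}$ on a 6-regular network with a smaller spectral gap, and no bounded-degree network does better.

## 1 Introduction

When a high-dimensional data set is spread over many agents, the pooled loss can be well conditioned along sparse directions while each local loss is not. A single Gaussian sample has curvature of order $s$ along an $s$-sparse direction aligned with it. The pooled curvature in that direction is of order one. A decentralized method must move at the speed of the pooled loss without being destabilized by the local ones.

There are two natural designs. A *double-loop* method gossips until the agents nearly agree and only then takes a step. A *single-loop* method repeats one short update and relies on stored vectors to correct the local gradients. The guarantees of Maros, Scutari, Sun and Cheng [1] use the first design on sparse networks. Their paper ends by asking what tradeoffs other gradient corrections offer. We answer this question for exact single-loop methods.

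### 1.1 Notation

Agents' vectors are stacked as rows of $m\times d$ matrices. The norm $\|\cdot\|$ is Euclidean for vectors and stacked vectors, and spectral for linear maps. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $J=\mathbf 1\mathbf 1^\top/m$. The constants $c,C$ may change from line to line.

### 1.2 Sparse linear regression with stationary methods

Agent $i\in[m]$ holds $y_i=X_i\theta^*+\mathbf n_i$, where $X_i\in\mathbb R^{n\times d}$ and $\theta^*$ is $s$-sparse. Let $N=mn$, and let $(X,y)$ be the pooled data. The agents seek

$$\hat\theta\in\arg\min_{\|\theta\|_1\le r}\mathcal L(\theta),\qquad \mathcal L=\frac1m\sum_i\mathcal L_i,\qquad \mathcal L_i(\theta)=\frac1{2n}\|y_i-X_i\theta\|^2 .$$

Let $\hat\Theta=\mathbf 1\hat\theta^\top$, let $\nabla\mathcal L(\Theta)$ have rows $\nabla\mathcal L_i(\theta_i)$, and let $\Pi$ project each row onto the $\ell_1$ ball. The agents communicate through a gossip matrix $W$.

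A **stationary method with memory $k$ and depth $q$** has a state $\xi^t\in(\mathbb R^{m\times d})^k$ and repeats

$$\begin{aligned}
&\Theta^t=\mathsf C(W)\xi^t,\qquad U^t=\nabla\mathcal L(\Theta^t),\qquad V^t=\mathsf E(W)\xi^t+\mathsf F(W)U^t,\\
&Z^t=\Pi(V^t),\qquad \xi^{t+1}=\mathsf A(W)\xi^t+\mathsf B(W)U^t+\mathsf D(W)Z^t .
\end{aligned}\tag{1}$$

Here $\mathsf A,\dots,\mathsf F$ are matrices of compatible sizes whose entries are real polynomials of degree at most $q$. They may depend arbitrarily on the network and on the parameters of the problem class, but not on the data.

From a feasible $\theta^0$, the method starts at $\xi^0=\iota\otimes\mathbf 1(\theta^0)^\top$. The vector $\iota\in\mathbb R^k$ satisfies

$$\mathsf C(1)\iota=\mathsf E(1)\iota=1,\qquad \mathsf A(1)\iota+\mathsf D(1)=\iota ,\tag{2}$$

so nothing moves if all gradients vanish. Throughout, $k\ge2$ and $q\ge1$.

The gradient-tracking method DGT of [1] can be written as

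$$G=W(Y+U),\qquad Y^+=G-U,\qquad \Theta^+=W\,\Pi(\Theta-G/\gamma).$$

It has $k=2$, and its depth is the length of its inner loop. PG-EXTRA [2] and NIDS [3] also have $k=2$. Momentum and higher-order tracking correspond to larger $k$.

We call $T>1$ a *time constant* if the error is $O((1-1/T)^t)$.

### 1.3 Major contributions

**(i) Memory–rate tradeoff.** Under restricted strong convexity and smoothness (RSC/RSM), the optimal exponent of $h$ in the time constant is $1/(k-1)$ (Theorems 1 and 2). Bounded memory therefore cannot replace the inner loop of [1]. Logarithmic memory can, up to logarithmic factors.

**(ii) Network scaling under random designs.** For Gaussian data we find the optimal exponent on Erdős–Rényi networks, the topology favored in [1]. We also find the best exponent over all bounded-degree networks. They differ by a factor of two (Theorems 3 and 4).

| Data | Networks | Lower bound on $T$ | Exponent attained on |
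|---|---|---|---|
| RSC/RSM, ratio $h$ | all of bounded degree | $\Omega(h^{1/(k-1)})$ | every expander |
| Gaussian | Erdős–Rényi | $m^{1/(k-1)-o(1)}$ | the same networks |
| Gaussian | all of bounded degree | $m^{1/(2k-2)-o(1)}$ | a 6-regular network |

*Table 1. Time constants for fixed $k$ and $q$. The last two rows concern the local rate.*

**(iii) Technical novelties.**

(a) We probe a method with two agents of large curvature. Stability bounds every entry of its transfer matrix, and locality turns this into a bound on the response of the network average.

(b) Random data cannot be chosen as probes. We instead show that stability forces a random resolvent to be nearly a polynomial of bounded degree on small discs, and derive both Gaussian bounds from this.

(c) Our method gossips through filters on both sides of the projection. A variant lets gradients travel only along walks of odd length, which keeps an agent from reacting to its own samples.

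### 1.4 Related works

**High-dimensional estimation over networks.** For Gaussian designs, [1] requires $\|W-J\|\lesssim m^{-8}\kappa^{-4}$, where $\kappa$ is the restricted condition number. The fast rates in [4, 5, 6, 7] also need strong connectivity or repeated gossip. The method of [8] does not, but its iteration count is linear in $d$.

**Lower bounds for decentralized optimization.** Mudag [9] uses inner loops to make the dependence on $h$ logarithmic. A factor $\log h$ is necessary for all first-order methods on specially built networks [10, 11]. Our bounds concern a smaller class of methods. In return they are polynomial, hold on every bounded-degree network, and extend to i.i.d. data. Exact worst-case rates of two particular tracking methods, in terms of local constants, are given in [12].

**Algorithms as linear systems.** Descriptions like (1) appear in [13, 14], and Lemma 5 is related to the structure of exact methods found there. The last step in the proof of Theorem 1 follows the root-location idea of Arjevani, Shalev-Shwartz and Shamir [15], who proved $\kappa^{1/p}$ lower bounds for centralized $p$-step methods. The use of a slit plane comes from gain-margin theory [16, 17].

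Cascades of consensus filters were proposed for averaging by Franceschelli and Gasparri [18], and the damped projected step comes from NEXT [19]. Lemma 8 adapts the fractional-moment bound of Aizenman and Molchanov [20]. Removing self-interaction is also the purpose of the Onsager term in message passing [21], which uses a different mechanism.

### 1.5 Paper organization

Section 2 states the results and Section 3 proves them. Section 4 concludes. Intermediate results are proved in the appendices.

## 2 Convergence Analysis

### 2.1 Problem setup and main assumptions

**Assumption 1 (RSC/RSM).** There are $0<\mu\le L$, $\tau_\mu,\tau_g\ge0$ and $h\in[1,m]$ such that, for all $u$ and $i$,

$$\mu\|u\|^2-\tau_\mu\|u\|_1^2\le\frac{\|Xu\|^2}N\le\|u\|_\circ^2:=L\|u\|^2+\tau_g\|u\|_1^2,\qquad \frac{\|X_iu\|^2}n\le h\|u\|_\circ^2 .$$

These are the conditions of [1], with the local constants summarized by $h$. The global bound always implies the local one with $h=m$.

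Set $\kappa=L/\mu$ and $\tau=\tau_\mu+\tau_g$. Let $\|u\|_H=\|Xu\|/\sqrt N$, and let $\|\cdot\|_*$ be the dual of $\|\cdot\|_\circ$. These extend to stacked vectors by summing squares over rows.

**Assumption 2 (Network).** The matrix $W$ is symmetric, nonnegative and stochastic, and $\rho=\|W-J\|<1$. Its off-diagonal support is a graph of maximum degree $d_{\max}$.

Let $t_0\ge1$ be an integer such that $W^{t_0}-J$ has operator norm at most $1/4$ for $\|\cdot\|_\circ$. For a symmetric matrix this norm is at most $\|\cdot\|_\infty$. Hence $t_0=\lceil\log(4\sqrt m)/(1-\rho)\rceil$ always works. If $\tau_g=0$, so does $t_0=\lceil\log4/(1-\rho)\rceil$.

### 2.2 Optimal rates under RSC/RSM

**Theorem 1.** Let $W$ satisfy Assumption 2 and let $h\in[1,m]$. Consider the instances with $d=s=r=3$, $n=4$ and $\|\hat\theta\|_1=r$ that satisfy Assumption 1 with $\mu=1$, $L=3$ and $\tau=0$. Suppose that on all of them, from every feasible start, a stationary method satisfies

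$$\|\Theta^t-\hat\Theta\|+\|Z^t-\hat\Theta\|\le B(1-1/T)^t .\tag{3}$$

Here $B$ may depend on everything but $t$, provided it is locally bounded in $y$. Then

$$T\ge\frac{h^{1/(k-1)}}{84\,(d_{\max}+1)^{5q}} .$$

Condition (3) is the form that the guarantee of [1] takes when its tolerance vanishes. The small dimension is inessential, as explained after the proof.

The matching method is **cascaded gradient tracking (CGT)**. Put $k_1=\lceil(k-1)/2\rceil$ and $k_2=\lfloor(k-1)/2\rfloor$. The stored variables are $P_1,\dots,P_{k_1}$, started at $\mathbf 1(\theta^0)^\top$, and $Y,G_1,\dots,G_{k_2}$, started at zero. Each iteration computes

$$\Theta=P_{k_1},\qquad U=\nabla\mathcal L(\Theta),\qquad G_0=Y+U,\qquad Z=\Pi(P_1-G_{k_2}/\gamma).$$

It then makes one exchange of $k$ vectors:

$$\begin{aligned}
Y^+&=WG_0-U,& G_j^+&=W\big((1-\alpha)G_j+\alpha G_{j-1}\big)\quad(j\ge1),\\
P_1^+&=W\big((1-\beta)P_1+\beta Z\big),& P_j^+&=W\big((1-\alpha)P_j+\alpha P_{j-1}\big)\quad(j\ge2).
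\end{aligned}\tag{4}$$

This is a stationary method with memory $k$ and depth one.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\mu\ge672s\tau$, and let $\|\hat\theta\|_1=r$. Choose

$$\alpha=\frac{(ht_0)^{-1/(k-1)}}{8t_0},\qquad \beta=\frac\alpha{128k},\qquad \gamma=4L,\qquad\text{and put}\quad\lambda=1-\frac\beta{8\kappa}.$$

From every feasible start, CGT satisfies

$$\frac1m\|\Theta^t-\hat\Theta\|^2\le2B\lambda^t+\Delta_{\rm stat},\qquad \frac1m\|Z^t-\hat\Theta\|^2\le\frac{18}\beta\big(B\lambda^t+\Delta_{\rm stat}\big),\tag{5}$$

where

$$B=\|\theta^0-\hat\theta\|^2+\frac{k\|U^0\|_*^2}{m\mu},\qquad \Delta_{\rm stat}=\frac{84\tau\nu^2}\mu,\qquad \nu=2\|\hat\theta-\theta^*\|_1+2\sqrt s\|\hat\theta-\theta^*\| .$$

If $\tau=0$, the same conclusion holds for the unconstrained problem.

• **Statistical precision.** If $r\le\|\theta^*\|_1$, then $\nu\le6\sqrt s\|\hat\theta-\theta^*\|$. Thus $\Delta_{\rm stat}=O(s\tau/\mu)\|\hat\theta-\theta^*\|^2$, as for centralized projected gradient descent [22]. The only condition on the network is $\rho<1$.

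• **Iteration complexity.** The time constant is $O\big(k\kappa t_0(ht_0)^{1/(k-1)}\big)$. For fixed $k$, on bounded-degree expanders, it matches Theorem 1 up to a constant on that theorem's instances. Positive tolerances cost a factor polylogarithmic in $m$.

• **Interplay between memory and communication.** Take $h=m$ and bounded $\kappa$ on a bounded-degree expander. With bounded memory, a bounded time constant requires depth $\Omega(\log m)$. With bounded depth, memory of order $\log m/\log\log m$ is necessary and sufficient for a polylogarithmic time constant.

### 2.3 Optimal rates under random designs

**Assumption 3 (Gaussian model).** The numbers $n,k,q$ are fixed and $s\to\infty$. For a large universal constant $C_0\ge400$,

$$C_0s\log d\le N\le s^{1+o(1)},\qquad N\le d\le s^{O(1)} .$$

The entries of $X$ are i.i.d. standard Gaussian. The noise is independent, with i.i.d. $\mathcal N(0,\sigma^2)$ entries and $\sigma\le1$. The radius is $r=s$. With $\eta=20\sqrt{\log d/N}$, the signal is $\theta^*=(s/s'+\eta)\mathbf 1_{[s']}$, where $s'\in\{2,s\}$.

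This includes the scaling $N\asymp s\log d$ of [1], and $m=s^{1+o(1)}$. Both signals are $s$-sparse. A method must use the same coefficients for both.

**Assumption 4 (Methods).**

(a) $\mathsf C\mathsf A^j\mathsf B=0$ for all $j\ge0$.

(b) For every eigenvalue $x$ of $W$, the matrix $\mathsf A(x)+\mathsf D(x)\mathsf E(x)$ has spectral radius at most one.

Part (a) says that gradients affect the estimates only through the projection. Part (b) says that the state cannot grow exponentially when there is neither a loss nor a constraint. DGT, CGT, and PG-EXTRA and NIDS with their standard mixing matrices satisfy both.

We measure how fast a method recovers from a small change in the data. A method has **local time constant $T$** on $(X,y)$ if it has a fixed point $\xi^\star$ with the following two properties.

1. At $\xi^\star$ we have $\Theta=\hat\Theta$, and every row of $V$ equals $\hat\theta-c\nabla\mathcal L(\hat\theta)$ for some $c>0$.
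2. For some $B$ and all sufficiently small $\delta\in\mathbb R^N$, the run from $\xi^\star$ on the data $y+\delta$ satisfies $\|\Theta^t-\hat\Theta(y+\delta)\|\le B\|\delta\|(1-1/T)^t$.

Call a sequence of networks **irregular** if:

- its diameter tends to infinity and $\max_{i\ne l}W_{il}\to0$;
- for every $p$ there is $c_p>0$ such that, for large $m$, some $p$ self-weights $W_{ii}$ are pairwise at least $c_p$ apart.

By the *Erdős–Rényi network* we mean $G(m,c\log m/m)$ with fixed $c>1$ and weights $W=I-\mathrm{Lap}/(2d_{\max})$, where $\mathrm{Lap}$ is the graph Laplacian. Outside events of vanishing probability, it is irregular and has $1-\rho=\Omega(1)$ (Appendix D). We condition on such graphs.

**Theorem 3.** Let Assumptions 2–4 hold. Suppose that, for each of the two signals, a stationary method has local time constant $T$ with probability at least $1-s^{-c}$, for a fixed $c>0$.

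(i) On irregular networks, $T\ge m^{1/(k-1)-o(1)}$.

(ii) On networks of bounded degree, $T\ge m^{1/(2k-2)-o(1)}$.

To attain (ii), take a cubic graph on $m_0$ vertices whose random-walk matrix $Q_0$ has all nontrivial eigenvalues in $[-0.95,0.95]$. Such graphs exist for all large even $m_0$ [23]. Let $Q_1$ be the random-walk matrix of a cycle of odd length $\ell\in[20\log m_0,\,20\log m_0+2]$. The *product network* is the 6-regular network on $m=m_0\ell$ agents with

$$Q=Q_0\otimes Q_1,\qquad W=(I+Q)/2 .$$

**Odd CGT** is CGT with $W$ replaced by $Q^2$ and $U$ replaced by $Q\nabla\mathcal L(\Theta)$. It has memory $k$ and depth three, and it satisfies Assumption 4.

**Theorem 4.** Under Assumption 3 and with suitable tuning, the following hold with probability $1-O(1/s)$ for each signal.

(i) On the Erdős–Rényi network, CGT has local time constant $m^{1/(k-1)+o(1)}$. With the same tuning it satisfies the global bound (5), with $(1-\lambda)^{-1}=m^{1/(k-1)+o(1)}$.

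(ii) On the product network, odd CGT has local time constant $m^{1/(2k-2)+o(1)}$.

• **Impact of the network topology.** The product network has lower degree and a smaller spectral gap than the Erdős–Rényi network, yet it is polynomially better for stationary methods. For $k=2$, the optimal time constants are $m^{1/2+o(1)}$ and $m^{1+o(1)}$.

The reason is that a sample interacts with itself with strength $s$, and with another sample with strength $\sqrt s$. On the product network, parity cancels the first interaction. On an irregular network, no nonzero polynomial of bounded degree in $W$ cancels it at all agents.

## 3 Proof of Main Results

### 3.1 Preliminaries

The *unprojected method* is (1) with $Z^t=V^t$. We say that it **solves a design in time $T$** if, for every response vector, its estimates from $\xi^0=0$ converge to the least-squares solution with error $O((1-1/T)^t)$. The design is assumed to have full column rank.

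For a sequence, write $\Theta(z)=\sum_t\Theta^tz^t$. Put $\mathsf A_1=\mathsf A+\mathsf D\mathsf E$ and $\mathsf B_1=\mathsf B+\mathsf D\mathsf F$. The unprojected method satisfies $\Theta(z)=R(z,W)U(z)$, where

$$R(z,x)=z\,\mathsf C(x)\big(I-z\mathsf A_1(x)\big)^{-1}\mathsf B_1(x)=\sum_{j\ge1}R_j(x)z^j=\frac{\psi(z,x)}{\chi(z,x)},\qquad \chi=\det(I-z\mathsf A_1).$$

Both $\psi$ and $\chi$ have degree at most $k$ in $z$. In $x$, we have $\deg\psi\le q(2k+1)$ and $\deg R_j\le3qj$.

The next lemma is the reason why exactness costs one unit of memory.

**Lemma 5.** Suppose that the unprojected method solves a design whose local blocks all have full column rank. If the diameter exceeds $q(2k+1)$, then $\psi(1,W)=0$.

*Proof.* Take any vectors $c_i$ with $\sum_ic_i=0$, and choose the responses so that $\nabla\mathcal L_i(0)=c_i$. The solution is zero, so $\Theta^t\to0$ and $U^t\to(c_i)_i$. Multiply $\chi(z,W)\Theta(z)=\psi(z,W)U(z)$ by $1-z$ and let $z\uparrow1$. This shows that $\psi(1,W)$ vanishes on $\mathbf 1^\perp$, so it equals $\psi(1,1)J$. Its entry for two agents at distance greater than $q(2k+1)$ is zero. ∎

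### 3.2 Lower bound under RSC/RSM (Proof of Theorem 1)

If the diameter is at most $q(2k+1)$, then $h\le m\le(d_{\max}+1)^{5q(k-1)}$ and the claim is trivial. Assume that it is larger.

**Step 1: the instances.** Let $\theta^0=(1,1,1)$ and $\mathcal E=(\theta^0)^\perp$. Let $X_i$ consist of the rows of $2I_3$ and the row $2\sqrt{h_i}\,v_i^\top$. Here $v_i\in\mathcal E$ is a unit vector, $h_i\in[0,h]$, and at most two of the $h_i$ are nonzero. The local Hessians are $H_i=I+h_iv_iv_i^\top$, so Assumption 1 holds.

For $c_i\in\mathcal E$ and small $\epsilon>0$, choose $y$ so that $\nabla\mathcal L_i(\theta)=H_i(\theta-\theta^0)-\epsilon c_i$. The unconstrained minimizer lies in $\theta^0+\mathcal E$ and has positive coordinates. It is therefore $\hat\theta$, and $\|\hat\theta\|_1=3$.

By (2), the unprojected run from $\theta^0$ has $V^t=\Theta^0+\epsilon\tilde V^t$. The rows of $\tilde V^t$ lie in $\mathcal E$ and do not depend on $\epsilon$. The projection acts as the identity before the first time $t_\epsilon$ at which $V^t$ has a nonpositive entry. At that time $Z^t$ also has a nonpositive entry, so $\|Z^{t_\epsilon}-\hat\Theta\|\ge1/2$.

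If $\tilde V^t$ were unbounded, $t_\epsilon$ would be finite and would tend to infinity as $\epsilon\to0$. This contradicts (3). Hence, for small $\epsilon$, the two runs coincide forever. The unprojected method thus solves each of these designs, restricted to $\mathcal E$, in time $T$.

**Step 2: stability bounds the transfer matrix.** Let

$$S=-\frac R{1-R}=-\frac\psi{\chi-\psi}=\sum_{j\ge1}S_j(x)z^j,\qquad S_j=-\mathsf C(\mathsf A_1+\mathsf B_1\mathsf C)^{j-1}\mathsf B_1 .$$

Note that $\deg S_j\le3qj$. Write $S=S(z,W)$ and $H=\mathrm{diag}(H_i)$, acting on $\mathcal E^m$. For the run from zero with gradients $H_i\theta-c_i$, we have $U(z)=H\Theta(z)-c/(1-z)$. Therefore

$$(1-z)\Theta(z)=\Psi(z)c,\qquad \Psi=\big(I+S(H-I)\big)^{-1}S .$$

By Step 1, $\Psi$ is analytic in the unit disc. Taking $H=I$ shows that $S$ is too. So is $(I+S(H-I))^{-1}=I-\Psi(H-I)$. Hence, for $|z|<1$ and the two probing agents $i\ne l$,

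$$\det\big(I+S(H-I)\big)=(1+h_iS_{ii})(1+h_lS_{ll})-h_ih_l\langle v_i,v_l\rangle^2S_{il}^2\ne0 .$$

We may vary $h_i,h_l\in[0,h]$ and $\langle v_i,v_l\rangle^2\in[0,1]$. It follows that both functions

$$-hS_{ii}\qquad\text{and}\qquad\frac{h^2S_{il}^2}{(1+hS_{ii})(1+hS_{ll})}$$

are analytic in the disc and omit $[1,\infty)$. Both vanish at zero.

The map $4z/(1+z)^2$ takes the disc conformally onto $\mathbb C\setminus[1,\infty)$. By Schwarz's lemma, both functions have modulus at most $3$ on $|z|\le1/3$. Every entry of $S$ is therefore at most $7/h$ in modulus there.

By Cauchy's estimate, the entries of $S_j(W)$ are at most $7\cdot3^j/h$ in modulus. Each row sums to $S_j(1)$ and has at most $(d_{\max}+1)^{3qj}$ nonzero entries. Thus

$$|S_j(1)|\le7\Omega^j/h,\qquad \Omega=3(d_{\max}+1)^{3q}.\tag{6}$$

**Step 3: a slow mode.** Take $H=I$ and equal $c_i$. Then $S(z,1)$ is analytic for $|z|<(1-1/T)^{-1}$, and $S(1,1)=1$. By Lemma 5 its numerator vanishes at $z=1$, so its denominator does too. After cancellation,

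$$S(z,1)=\frac{\phi(z)}{\prod_{j=1}^{k-1}(1-\lambda_jz)},\qquad \deg\phi\le k-1,\qquad|\lambda_j|\le1-1/T,$$

where some $\lambda_j$ may be zero. The polynomial $\phi$ is the truncation to degree $k-1$ of $S(z,1)\prod_j(1-\lambda_jz)$. By (6),

$$T^{-(k-1)}\le\prod_j|1-\lambda_j|=|\phi(1)|\le2^{k-1}\sum_{j=1}^{k-1}|S_j(1)|\le\frac{14(2\Omega)^{k-1}}h .$$

Taking $(k-1)$-th roots proves the theorem. ∎

*Remark (high dimension).* Let $X'$ be a design in any dimension $d\ge3$ that satisfies Assumption 1 with parameters $\mu',L',h$. Pad the instances above with zero columns. Append the rows $X_i'(I-P_{\mathcal E})$, where $P_{\mathcal E}$ is the orthogonal projector, with responses fitted exactly by $\theta^0$. Rescale the rows so that the Hessians add.

Since $I-P_{\mathcal E}$ contracts the $\ell_1$ norm, Assumption 1 holds with $\min(1,\mu')$, $\max(3,L')$ and the tolerances of $X'$. The trajectories are unchanged. Taking $\theta^*=\hat\theta$ makes the statistical tolerance vanish.

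### 3.3 Linear convergence of CGT (Proof of Theorem 2)

Put $E^t=P_1^t-\hat\Theta$, $D^t=Z^t-P_1^t$ and $E_+^t=Z^t-\hat\Theta$. Let $\mathcal D^t$ be the gradient error. Its $i$-th row is the global gradient at the $i$-th row of $P_1^t$, minus the $i$-th row of $G_{k_2}^t$. As in [1], we control this error only through inner products.

**Proposition 6.** There is a sequence $F^t$ with $\beta\sum_t\lambda^{-t}\|F^t\|_*^2\le\frac k4\|U^0\|_*^2$ such that, for every $\bar t$,

$$2\sum_{t\le\bar t}\lambda^{-t}\langle\mathcal D^t-F^t,E_+^t\rangle\le\sum_{t\le\bar t}\lambda^{-t}\big(\|E_+^t\|_H^2+\|D^t\|_\circ^2\big).$$

*Proof.* See Appendix A. ∎

**Inexact descent.** The rows of $P_1^t$ and $Z^t$ are feasible. The projection gives $\langle G_{k_2}+\gamma D,E_+\rangle\le0$. Optimality of $\hat\theta$ gives $\langle\nabla\mathcal L(\hat\theta),e_+\rangle\ge0$ for each row $e_+$ of $E_+$. By polarization,

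$$\gamma\big(\|E_+\|^2-\|E\|^2\big)\le-\gamma\|D\|^2-\|E\|_H^2-\|E_+\|_H^2+\|D\|_H^2+2\langle\mathcal D,E_+\rangle .$$

Convexity gives $\|E^{t+1}\|^2\le(1-\beta)\|E^t\|^2+\beta\|E_+^t\|^2$. Young's inequality gives

$$2\langle F,E_+\rangle\le8\kappa\|F\|_*^2+\frac1{4\kappa}\|E\|_\circ^2+\|D\|_\circ^2 .$$

Combine these with Proposition 6 and Assumption 1. Writing $e_i,d_i$ for the rows of $E,D$, we obtain

$$\begin{aligned}
\frac{4L}\beta\sum_{t\le\bar t}\lambda^{-t}\big(\|E^{t+1}\|^2-\|E^t\|^2\big)\le\sum_{t\le\bar t}\lambda^{-t}\Big[&-L\|D^t\|^2-\tfrac34\mu\|E^t\|^2+8\kappa\|F^t\|_*^2\\
&+3\tau\sum_i\big(\|e_i^t\|_1^2+\|d_i^t\|_1^2\big)\Big].
\end{aligned}$$

**Approximate sparsity.** When $\|\hat\theta\|_1=r$, every feasible $\theta$ satisfies $\|\theta-\hat\theta\|_1\le2\sqrt s\|\theta-\hat\theta\|+\nu$; see [22], also quoted in [1]. Apply this to $e_i$ and $e_i+d_i$ to get

$$\|e_i\|_1^2+\|d_i\|_1^2\le56s\|e_i\|^2+12s\|d_i\|^2+14\nu^2 .$$

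This step is unnecessary when $\tau=0$. Since $672s\tau\le\mu\le L$, the bracket above is at most

$$-\tfrac L2\|D^t\|^2-\tfrac\mu2\|E^t\|^2+8\kappa\|F^t\|_*^2+42m\tau\nu^2 .$$

**Conclusion.** Move the term $\frac\mu2\|E^t\|^2$ to the left. By the choice of $\lambda$, the left side telescopes. This yields, for every $t$,

$$\|E^{t+1}\|^2+\frac\beta8\|D^t\|^2\le m\big(B\lambda^{t+1}+\Delta_{\rm stat}\big).$$

The bound on $Z^t=P_1^t+D^t$ follows. For $j\ge2$, convexity gives

$$\|P_j^{t+1}-\hat\Theta\|^2\le(1-\alpha)\|P_j^t-\hat\Theta\|^2+\alpha\|P_{j-1}^t-\hat\Theta\|^2 .$$

By induction on $t$, each stage keeps $\Delta_{\rm stat}$ and multiplies $B$ by at most $(1-\beta/\alpha)^{-1}$. The product of these factors is below $2$. ∎

### 3.4 Lower bounds for random designs (Proof of Theorem 3)

Let $\mathcal E$ be the space of vectors supported on $[s']$ with zero sum. Let $\tilde X$ be the restriction of $X$ to $\mathcal E$, in an orthonormal basis. Its rows $x_a$, $a\in[N]$, are independent standard Gaussian vectors of dimension $s'-1$. Let $i(a)$ be the agent holding row $a$.

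**Lemma 7.** With probability $1-O(1/s)$, the following hold. First, $\frac12I\preceq\tilde X^\top\tilde X/N\preceq2I$. Second, if a method satisfying Assumption 4(a) has local time constant $T$, then its unprojected version solves $\tilde X$ in time $T$. Third, the converse holds for CGT and odd CGT.

*Proof.* See Appendix B. ∎

Let $\mathcal X\Theta=(\tilde X_i\theta_i/\sqrt n)_i$. For responses $\sqrt n\,\tilde y$, the residuals $\varrho^t=\mathcal X\Theta^t-\tilde y$ of the unprojected method satisfy $U^t=\mathcal X^*\varrho^t$. Hence

$$(1-z)\varrho(z)=-\Gamma(z)\tilde y,\qquad \Gamma=(I-K)^{-1},\qquad K(z)_{ab}=\frac1nR(z,W)_{i(a)i(b)}\langle x_a,x_b\rangle .\tag{7}$$

If $\tilde X$ is solved in time $T$, then $\Gamma$ is analytic for $|z|<(1-1/T)^{-1}$. Moreover, $\Gamma(1)$ is the orthogonal projector onto the complement of the range of $\tilde X$.

**Lemma 8.** Fix a disc in $\mathbb C$. With probability at least $1-1/s$, if $\Gamma$ is analytic in this disc, then $\|\Gamma\|\le s^C$ on the concentric disc of half the radius. The constant $C$ does not depend on the disc or the method.

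*Proof.* See Appendix C. ∎

We also use two elementary facts. Below, constants may depend on $n,k,q,\epsilon$ and the network sequence, but not on $s$.

**(E)** Let $\Phi$ be analytic with $\|\Phi(\zeta)\|\le s^C$ for $|\zeta|\le s^\epsilon/2$. By Cauchy's estimate, $\Phi$ is within $O(1/s)$ of its Taylor polynomial of degree $p=\lceil(C+1)/\epsilon\rceil$ on every fixed bounded set.

**(R)** Consider a polynomial of bounded degree with constant term one. If another coefficient has modulus $\Omega(1)$, then by Vieta's formulas it has a root of modulus $O(1)$.

Finally, let $x$ be an eigenvalue of $W$. Assumption 4(b) and the identity $\psi=\chi R$ give

$$|\chi(z,x)|\ge(1-|z|)^k\quad(|z|<1),\qquad |\text{coefficients of }\psi(\cdot,x)|\le2^k\max_{j\le k}|R_j(x)| .\tag{8}$$

Put $\vartheta=1$ in case (i) and $\vartheta=1/2$ in case (ii).

#### 3.4.1 Stability forces a weak response

**Proposition 9.** Under the hypotheses of Theorem 3, $\max_{j\le k}\|R_j(W)\|\le s^{-\vartheta+o(1)}$.

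*Proof.* Use the signal with $s'=s$, and put $\Lambda=\log s$. By Bernstein's inequality, with probability at least $1-1/s$,

$$\big|\langle x_a,x_b\rangle-s\,\mathbb 1_{a=b}\big|\le\Lambda\sqrt s\qquad\text{for all }a,b .\tag{9}$$

On this event, summing along rows shows that every real or complex symmetric $m\times m$ matrix $M$ satisfies

$$\|\mathcal XM\mathcal X^*\|\le s\max_i|M_{ii}|+\Lambda\sqrt s\,\|M\|_\infty .\tag{10}$$

Define the deterministic quantities

$$\sigma_j=\max\Big\{s\max_i|R_j(W)_{ii}|,\ \sqrt s\,\|R_j(W)\|_\infty\Big\},\qquad g=\sup_{j\ge1}\sigma_j^{1/j}<\infty .$$

On irregular networks, every polynomial $\phi$ of bounded degree satisfies

$$\|\phi(W)\|_\infty\le C\max_i|\phi(W)_{ii}|\tag{11}$$

for large $m$ (Appendix D). In both cases, it therefore suffices to prove $g\le s^{o(1)}$. Suppose instead that $g\ge s^\epsilon$ along a subsequence.

*The resolvent is at most polylogarithmic.* By (8) and Cauchy's estimate on $|z|=1/2$,

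$$\|R_j(W)\|\le C2^j\max_{l\le k}\|R_l(W)\| .$$

Thus $\sigma_j\le s^22^jg^k$ for large $s$. With $j_0=k+\lceil4/\epsilon\rceil$, it follows that

$$\sum_{j>j_0}\sigma_j|\zeta/g|^j=O(s^{-2})\qquad\text{for bounded }\zeta .\tag{12}$$

In particular, $\sigma_j=g^j$ for some $j\le j_0$.

By (10), $\|K(\zeta/g)\|\le2\Lambda\sum_{j\ge1}|\zeta|^j$. Hence $\|\Gamma(\zeta/g)\|\le2$ for $|\zeta|\le1/(8\Lambda)$.

Apply Lemma 8 to the unit disc, and then (E) to $\Gamma(\zeta/g)$. The Taylor coefficients of degree at most $p$ are $O(\Lambda^p)$. So, outside an event of probability $s^{-c}+O(1/s)$, (9) holds and

$$\|\Gamma(\zeta/g)\|=O(\Lambda^p)\qquad\text{for bounded }\zeta .\tag{13}$$

We contradict (13) by constructing an approximate null vector of $I-K$. Define

$$f_{ii}(\zeta)=\frac sn\sum_{j\le j_0}R_j(W)_{ii}(\zeta/g)^j,\qquad f_{il}(\zeta)=\frac{\sqrt s}n\sum_{j\le j_0}R_j(W)_{il}(\zeta/g)^j\quad(i\ne l).$$

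These polynomials vanish at zero, and their coefficients have modulus at most one.

*Case (i).* By (11), $\sqrt s\|R_j(W)\|_\infty=O(g^j/\sqrt s)$ for $j\le j_0$. Hence some $f_{ii}$ has a coefficient of modulus $1/n$. By (R), $1-f_{ii}$ has a bounded root $\zeta_0$.

Let $a$ be a row held by agent $i$. By (9), (10) and (12), column $a$ of $I-K(\zeta_0/g)$ has norm $O(\Lambda/\sqrt s)$. This contradicts (13).

*Case (ii).* For $j\le j_0$, each row of $R_j(W)$ has $O(1)$ nonzero entries. So there are $i\ne l$ such that $f_{ii}$ or $f_{il}$ has a coefficient of modulus $\Omega(1)$. For $u\in\{0,1\}$, set

$$M_u(\zeta)=\begin{pmatrix}1-f_{ii}&-uf_{il}\\-uf_{il}&1-f_{ll}\end{pmatrix}.$$

If $f_{ii}$ has the large coefficient, then $M_0$ is singular at a bounded point, by (R). Otherwise $\det M_0-\det M_1=f_{il}^2$ has a nonconstant coefficient of modulus $\Omega(1)$, and (R) applies to one of the two determinants. Fix $u$ and a bounded $\zeta_0$ such that $M_u(\zeta_0)$ is singular.

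Choose rows $a,b$ held by $i,l$, and put $\delta=\Lambda^{-p-1}$. Let $\mathcal A$ be the event that

$$|\langle x_a,x_b\rangle-u\sqrt s|\le\delta\sqrt s,\qquad |\langle x_{a'},x_a\rangle|\le\delta\sqrt s,\qquad |\langle x_{a'},x_b\rangle|\le\delta\sqrt s$$

for each of the $O(1)$ other rows $a'$ held within distance $3qj_0$ of $i$ or $l$.

To bound its probability, expose the rows in order. With probability tending to one, $s/2\le\|x_a\|^2\le2s$. Given this, $x_b$ meets its condition and has $\|x_b\|^2\le2s$ with probability $\Omega(\delta)$. Each remaining row, independently, has projection of norm at most $\delta/2$ onto $\mathrm{span}(x_a,x_b)$ with probability $\Omega(\delta^2)$.

Thus $\mathbb P(\mathcal A)\ge(\log s)^{-C}$, and $\mathcal A$ meets the event on which (9) and (13) hold. On the intersection, columns $a,b$ of $I-K(\zeta_0/g)$ are within $O(\delta)$ of those of $M_u(\zeta_0)$, padded with zeros. The smallest singular value of $I-K(\zeta_0/g)$ is then $O(\Lambda^{-p-1})$. This contradicts (13). ∎

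#### 3.4.2 A weak response forces slow convergence

Now use the signal with $s'=2$. Each $\tilde X_i$ is almost surely a nonzero column, and the diameter tends to infinity. Lemmas 7 and 5 give $\psi(1,W)=0$. By (8) and Proposition 9,

$$\|R(z,W)\|\le s^{-\vartheta+o(1)}(1-z)^{-(k-1)},\qquad 0<z<1 .$$

With high probability $\|\mathcal X\|^2=O(\log s)$, so $K(z)$ obeys the same bound.

Suppose that $T\le s^{\vartheta/(k-1)-3\epsilon}$ along a subsequence, for a small $\epsilon>0$. Enlarging $T$, we may assume equality. Put

$$\delta=s^{-\vartheta/(k-1)+\epsilon},\qquad \Phi(\zeta)=\Gamma(1-\delta\zeta)-I .$$

For $\zeta\in[1,2]$ we have $\|K(1-\delta\zeta)\|\le s^{-\epsilon(k-1)+o(1)}$. Hence $\|\Phi\|=o(1)$ on $[1,2]$.

Apply Lemma 8 to the disc $|z-1|<1/T=\delta s^{2\epsilon}$, in which $\Gamma$ is analytic. By (E), with high probability $\Phi$ is within $O(1/s)$ of a polynomial of bounded degree on $[0,2]$. That polynomial is $o(1)$ on $[1,2]$, so by interpolation it is $o(1)$ at zero.

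But $-\Phi(0)$ is the projector onto the range of $\tilde X$, which has norm one. This contradiction proves $T\ge s^{\vartheta/(k-1)-o(1)}$. Since $m=s^{1+o(1)}$, Theorem 3 follows. ∎

### 3.5 Attaining both exponents (Proof of Theorem 4)

**Part (i).** With probability $1-O(e^{-cN})$, a standard Gaussian design satisfies Assumption 1 with $\mu=1/2$, $L=2$, $\tau=O(\log d/N)$ and $h=m$; see [24, 22], as quoted in [1]. Theorem 2 with $t_0=O(\log m)$ gives the global bound.

The same tuning is valid for the unconstrained problem with design $\tilde X$ and $\tau=0$. Theorem 2 and Lemma 7 then give the local bound.

**Part (ii).** The nontrivial eigenvalues of $Q$ have modulus at most $\max\{0.95,\cos(\pi/\ell)\}$. Therefore

$$\|Q^j-J\|_\infty\le\min\{2,\ \sqrt m\,e^{-cj/\log^2m}\}.\tag{14}$$

For odd $j<\ell$, the diagonal of $Q_1^j$ is zero. For $j\ge\ell$, the diagonal of $Q_0^j$ is at most $2/m_0$. Hence

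$$|(Q^j-J)_{ii}|\le2/m_0\qquad\text{for every odd }j .\tag{15}$$

Take $\gamma=8$, $\beta=\alpha/(128k)$ and $\alpha^{k-1}=s^{-1/2}(\log s)^{-C'}$, for a large constant $C'=C'(k)$. Put $f(z)=\alpha z/(1-(1-\alpha)z)$. From (4), the transfer matrix of unprojected odd CGT is

$$-\frac\beta8(1-z)\,zQ^3(I-zQ^2)^{-2}f(zQ^2)^{k-2}=\bar R(z)J+R_\perp(z),$$

where

$$\bar R=-\frac\beta8\,\frac{zf(z)^{k-2}}{1-z},\qquad R_\perp=(1-z)\sum_{j\ge1}r_jz^j(Q^{2j+1}-J),\qquad|r_j|\le(\alpha j)^{k-1}.$$

We work on the disc $|z|\le1+\beta/32$.

*The disagreement part.* By (14), the series converges on a larger disc, and the terms with $j>\log^4m$ contribute $O(\alpha^{k-1}/m)$ in $\|\cdot\|_\infty$. For the remaining terms use (14), (15) and (10). The bound (10) also holds with probability $1-O(1/s)$ when $s'=2$, because then $\|\mathcal X\|^2=O(\log s)$. We obtain

$$\|\mathcal XR_\perp\mathcal X^*\|\le\alpha^{k-1}\sqrt s\,(\log s)^{O(k)}\le1/12 .$$

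*The average part.* We have $\mathcal XJ\mathcal X^*=\tilde X\tilde X^\top/N$. So the normal matrix $(I-\bar R\,\mathcal XJ\mathcal X^*)^{-1}$ has eigenvalues $1$ and

$$\frac{1-z}{1-z+u\,zf(z)^{k-2}},\qquad u\in[\beta/16,\ \beta/4].\tag{16}$$

On our disc, $|f|^j\le2$ for $j\le k$ and $|1-f|\le2|1-z|/\alpha$. Consequently

$$u\,|1-zf^{k-2}|\le\frac\beta4\cdot\frac{8k}\alpha|1-z|=\frac{|1-z|}{64}.$$

Also $|1+u-z|\ge u/2$, which implies $|1-z|\le3|1+u-z|$. The denominator in (16) therefore has modulus at least $|1+u-z|/2>0$, and (16) has modulus at most $6$.

*Conclusion.* A Neumann series now shows that $\Gamma$ has no pole in the closed disc. By (7), the residuals converge with time constant $O(1/\beta)$.

The disagreement of the estimates is $R_\perp\mathcal X^*\varrho(z)$. It tends to zero at the same rate, because $R_\perp$ contains the factor $1-z$. Since $\tilde X$ is injective, the average estimate converges at that rate as well. As $\bar R$ has a pole at one, the limiting average gradient is zero. The limit is thus the least-squares solution, and Lemma 7 completes the proof. ∎

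## 4 Conclusion

The inner gossip loop of [1] cannot be replaced by a stationary gradient correction of bounded memory without a polynomial loss. Each additional stored vector lowers the exponent of this loss, by an amount we have determined exactly. For random designs, the exponent also depends on whether the network lets agents avoid their own samples.

The Gaussian lower bounds concern local convergence to the exact LASSO solution, so they do not cover methods with a persistent bias. Odd CGT is analyzed only locally, and its global convergence remains open. We have not optimized the dependence on $\kappa$ and $\rho$. Nonsymmetric gossip and agent-dependent coefficients lie outside model (1).

## Appendix A: Proof of Proposition 6

Put $c_0=1/128$, $\epsilon=(ht_0)^{-1/(k-1)}$ and $\omega=\lambda^{-1/2}\le1+\beta$. Then

$$8t_0\alpha=\epsilon,\qquad8t_0\beta\le c_0\epsilon,\qquad\epsilon^{k_2+1}\le\epsilon^{k_1}\le h^{-1/2},\qquad ht_0\epsilon^{k_1+k_2}=1 .\tag{17}$$

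For a sequence $A$, let $[A]^2=\sum_{t\le\bar t}\omega^{2t}\|A^t\|_\circ^2$. Define $[A]_H$ and the Euclidean version $[A]_2$ in the same way.

View $z$ as the unit delay. A filter $\sum_j\Phi_jz^j$ multiplies $[\cdot]$ by at most its *gain* $\sum_j\omega^j\|\Phi_j\|_\circ$, where $\|\Phi_j\|_\circ$ is the operator norm. Gains are submultiplicative.

**1) The filters.** The matrices $W$ and $J$ are contractions, so $\|W^j-J\|_\circ\le2\cdot4^{-\lfloor j/t_0\rfloor}$. Also $\omega^{t_0}\le2$. Hence

$$\mathcal N=\sum_{j\ge0}(W^j-J)z^j,\qquad \mathcal F=\alpha\sum_{j\ge1}(1-\alpha)^{j-1}(W^j-J)z^j$$

have gains at most $8t_0$ and $\epsilon$, respectively.

Each $\alpha$-stage in (4) applies $fJ+\mathcal F$, with $f=\alpha z/(1-(1-\alpha)z)$. The gain of $f$ is at most $(1+\beta)/(1-\beta/\alpha)\le1+4c_0/k$. So $f^j$ has gain at most $2$ for $j\le k$.

**2) The estimates.** Since $P_1^{t+1}=W(P_1^t+\beta D^t)$, we have

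$$P_1-\Theta^0=M+P_\perp,\qquad M=\frac{\beta z}{1-z}JD,\qquad P_\perp=\beta\sum_{j\ge1}(W^j-J)z^jD .$$

Similarly, $\Theta-\Theta^0=f^{k_1-1}M+\Theta_\perp$, where $\Theta_\perp=\mathcal F^{k_1-1}P_\perp$. Using (17) and $(1-f)M=(\beta/\alpha)fJD$, we get

$$[P_\perp]\le c_0\epsilon[D],\qquad[\Theta_\perp]\le c_0\epsilon^{k_1}[D],\qquad[(1-f^{k-2})M]\le2c_0[D].\tag{18}$$

In this appendix, let $\mathcal XA=(X_ia_i/\sqrt n)_i$. Assumption 1 gives $\|\mathcal XA\|\le\sqrt h\|A\|_\circ$ and $\|\mathcal XJA\|\le\|A\|_H\le\|A\|_\circ$. The residual increments $v=(1-z)\mathcal X(\Theta-\Theta^0)$ therefore satisfy

$$[v]_2\le\big(4\beta+3c_0\sqrt h\,\epsilon^{k_1}\big)[D].\tag{19}$$

**3) The gradient error.** We have $G_0^0=U^0$ and $G_0^{t+1}=WG_0^t+U^{t+1}-U^t$. Also $U-U^0=\mathcal X^*\mathcal X(\Theta-\Theta^0)$.

Let $\pi_t\in[0,1]$ be the coefficients of $f^{k_2}/(1-z)$, and define $F^t=JU^0-\pi_tW^tU^0$. Let $\mathcal H$ apply $X^\top X/N$ to each row. Since $J\mathcal X^*\mathcal XM=\mathcal HM$,

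$$\mathcal D-F=\mathcal H\big((1-f^{k-2})M+P_\perp\big)-f^{k_2}J\mathcal X^*\mathcal X\Theta_\perp-\mathcal F^{k_2}\mathcal N\mathcal X^*v .$$

Pair each term with $E_+$ in the weighted sum. By (17) and (18), the first term contributes at most $3c_0[D][E_+]_H$. The second contributes at most $2\sqrt h[\Theta_\perp][E_+]_H\le2c_0[D][E_+]_H$.

The coefficients of $\mathcal F^{k_2}\mathcal N$ are symmetric and annihilate $\mathbf 1$. In the third pairing we may therefore replace $E_+$ by $P_\perp+D$, and move these coefficients onto it. By (17)–(19), this term contributes at most

$$8t_0\epsilon^{k_2}\cdot\sqrt h\cdot2[D]\cdot[v]_2\le(8c_0+48c_0)[D]^2 .$$

Twice the total is at most

$$10c_0[D][E_+]_H+112c_0[D]^2\le[E_+]_H^2+(25c_0^2+112c_0)[D]^2\le[E_+]_H^2+[D]^2 .$$

**4) The transient.** We have $\|F^t\|_*\le(1-\pi_t+\|W^t-J\|_\circ)\|U^0\|_*$. The sequence $1-\pi_t$ is obtained by applying $1+f+\dots+f^{k_2-1}$, whose gain is at most $k$, to the sequence $(1-\alpha)^t$. Hence

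$$\sum_t\omega^{2t}(1-\pi_t)^2\le\frac{2k^2}\alpha,\qquad\text{and also}\qquad\sum_t\omega^{2t}\|W^t-J\|_\circ^2\le32t_0 .$$

Finally, $2\beta(2k^2/\alpha+32t_0)\le k/4$. ∎

## Appendix B: Proof of Lemma 7

The eigenvalue bounds are standard, since $N/s\to\infty$. We locate $\hat\theta$ by a primal–dual witness argument, as in [25].

Let $\theta^c=(s/s')\mathbf 1_{[s']}$ and $x_0=X\mathbf 1_{[s']}/\sqrt{s'}$. The vector $x_0$, the matrix $\tilde X$, the columns outside $[s']$ and the noise are independent. The vector $e=y-X\theta^c=\eta\sqrt{s'}x_0+\mathbf n$ has i.i.d. centered Gaussian entries of variance at most $2$.

Let $P$ project onto the complement of the range of $\tilde X$. The minimizer of $\mathcal L$ on $\theta^c+\mathcal E$ is $\tilde\theta=\theta^c+\tilde X^\dagger e$, and $-\nabla\mathcal L(\tilde\theta)=X^\top Pe/N$. Conditional Gaussian tail bounds give the following with probability $1-O(1/s)$.

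- Each coordinate of $\tilde X^\dagger e$ has conditional variance at most $4/N$. Thus $\tilde\theta$ is positive on $[s']$.
- Outside $[s']$, each coordinate of $X^\top Pe/N$ has conditional variance at most $4/N$. All are at most $4\sqrt{\log d/N}$ in modulus.
- On $[s']$, the coordinates of $X^\top Pe/N$ have the common value

$$\lambda_0=\eta\frac{\|Px_0\|^2}N+\frac{x_0^\top P\mathbf n}{N\sqrt{s'}}\ge\frac\eta2-4\sqrt{\frac{\log d}N}=6\sqrt{\frac{\log d}N}.$$

So $\tilde\theta$ satisfies the optimality conditions with strict complementarity. As $\tilde X$ is injective, it is the unique solution. The strict inequalities persist for nearby responses, so $\hat\theta(y+\delta)=\hat\theta(y)+\tilde X^\dagger\delta$ for small $\delta$.

At $\hat\theta-c\nabla\mathcal L(\hat\theta)$, the projection soft-thresholds at level $c\lambda_0$. The coordinates in $[s']$ are strictly above this level, and the others are strictly below it in modulus. Near this point, $\Pi$ is therefore affine with linear part $P_{\mathcal E}$.

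For any fixed horizon and small $\delta$, the deviation from $\xi^\star$ thus follows a linear recursion. On $\mathcal E^\perp$, the deviation of $Z$ is zero. By Assumption 4(a), so is that of $\Theta$. On $\mathcal E$, the recursion is the unprojected method on $(\tilde X,\delta)$, started at zero. Dividing the bound in the definition of the local time constant by $\|\delta\|$ and letting $\delta\to0$ along rays proves the second claim.

For the converse, both cascaded methods have the fixed point

$$P_j=\hat\Theta,\qquad G_j=\mathbf 1\nabla\mathcal L(\hat\theta)^\top,\qquad Y=G_0-U .$$

Suppose that the estimates of the linear recursion converge geometrically to $\tilde X^\dagger\delta$. Then $U^t$ has summable increments, so all $G_j^t$ are bounded. The $\mathcal E$-component of the average of $G_{k_2}^t$ is summable, so $P_1^t$ is bounded too.

By linearity, $V^t$ stays within $O(\|\delta\|)$ of its fixed value for all $t$. For small $\delta$, the true run therefore equals the linear one forever. ∎

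## Appendix C: Proof of Lemma 8

Fix $z$ that is not a pole of $R(\cdot,W)$, and condition on the directions $x_a/\|x_a\|$. The variables $\omega_a=\|x_a\|^{-2}$ are independent.

Their densities are at most $s^2$. Indeed, if $\varphi_p$ is the $\chi^2_p$ density, then $x^2\varphi_p(x)=p(p+2)\varphi_{p+4}(x)\le p(p+2)$, and here $p\le s-1$. Hence

$$\mathbb E|\omega_a-u|^{-1/2}\le5s^2\qquad\text{for every }u\in\mathbb C .\tag{20}$$

Let $\Omega=\mathrm{diag}(\omega_a)$. Then $\Gamma=\Omega^{1/2}M\Omega^{1/2}$ with $M=(\Omega-K_0)^{-1}$, where $K_0$ is complex symmetric and depends only on the directions.

The determinant $\Psi=\det(\Omega-K_0)$ is affine in each $\omega_a$ and contains the monomial $\prod_a\omega_a$. So $\Psi$ and its derivatives in distinct variables are almost surely nonzero. By the formulas for minors of an inverse, for $a\ne b$,

$$M_{aa}=\frac{\partial_a\Psi}\Psi,\qquad M_{aa}M_{bb}-M_{ab}^2=M_{aa}M',\qquad M'=\frac{\partial_b\partial_a\Psi}{\partial_a\Psi}.$$

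It follows that $|M_{ab}|\le|M_{aa}|+|M_{bb}|+|M'|$. Each of these three terms has the form $1/|\omega-u|$, where $\omega$ is one of the variables and $u$ depends only on the others. By (20), $\mathbb E|M_{ab}|^{1/2}\le15s^2$ for all $a,b$.

Now $\|\Gamma\|\le(\sum_a\omega_a)\sum_{a,b}|M_{ab}|$, while $\mathbb E\omega_a^{1/4}\le C$ and $N\le s^2$. The Cauchy–Schwarz inequality gives $\mathbb E\|\Gamma(z)\|^{1/8}\le s^C$, uniformly in $z$ and in the method.

By Fubini's theorem and Markov's inequality, the average of $\|\Gamma\|^{1/8}$ over the disc is at most $s^{C+1}$ with probability at least $1-1/s$. If $\Gamma$ is analytic in the disc, then $\|\Gamma\|^{1/8}$ is subharmonic. It is then at most $4s^{C+1}$ on the disc of half the radius. ∎

## Appendix D: Irregular networks

**Proof of (11).** Let $\delta=\max_{i\ne l}W_{il}$. Stochasticity gives $|(W^j)_{ii}-W_{ii}(W^{j-1})_{ii}|\le\delta$, so $|(W^j)_{ii}-(W_{ii})^j|\le j\delta$.

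Let $\phi$ have degree less than $p$, and let $\|\phi\|_1$ be the sum of the moduli of its coefficients. Lagrange interpolation at $p$ separated self-weights gives

$$\|\phi\|_1\le C\max_i|\phi(W_{ii})|\le C\max_i|\phi(W)_{ii}|+Cp\delta\|\phi\|_1 .$$

Since $\delta\to0$ and $\|\phi(W)\|_\infty\le\|\phi\|_1$, (11) follows. ∎

**The Erdős–Rényi network.** For fixed $c>1$, each of the following known statements holds with probability tending to one.

- All degrees are $\Theta(\log m)$ [26, Ch. 3].
- For fixed $x>0$ with $c(x\log x-x+1)<1$, some vertex has degree $\lfloor xc\log m\rfloor$ [26, Ch. 3].
- The second smallest eigenvalue of the normalized Laplacian is $1-o(1)$ [27].

The first gives a diverging diameter and vanishing off-diagonal weights. Since $W_{ii}=1-\deg(i)/(2d_{\max})$, the first two give any fixed number of separated self-weights. A diagonal argument yields events of probability tending to one on which the sequence is irregular.

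Finally, $W\succeq0$, and $\lambda_2(\mathrm{Lap})$ is at least the minimum degree times the normalized gap. Hence $1-\rho=\Omega(1)$. ∎
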